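\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cat}[1]{\mathsf{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\FA}{\mathbb{A}}
\newcommand{\av}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Sinusoidal Encodings as Universal Approximants:\\ The Cost of Functorial Positions in Self-Attention}
\author{Claude}
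\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Learned positional encodings often give attention scores that depend, up to a small error, only on the offset between two tokens. Sinusoidal and rotary encodings can achieve this exactly, because they come from a functor on the group of positions. We ask what is lost by insisting on a functor. We prove that if \emph{arbitrary} position vectors of dimension $d$ approximate a bounded relative score function with uniform error $\eps$, then for every $\eta>0$ sinusoids of dimension $O_\eta(d^{3/2+\eta})$ approximate it with error $O_\eta(\eps)$. The bound holds on $\Z$ and on every finite abelian group, and depends neither on the number of positions nor on the norms of the vectors. A polynomial bound also holds for heads whose query and key matrices vary arbitrarily with position. In the other direction, we show that dimension $d^{1+c}$ is sometimes necessary, for an absolute constant $c>0$. Equivalently, the exponent relating the approximate rank of a convolution matrix to its approximate Fourier sparsity is strictly greater than $1$ and at most $3/2$. The standard argument loses a factor logarithmic in the size of the group, and gives exponent $2$ for Boolean functions. Our main tool is a regularity lemma for bounded matrices whose error after $n$ bits is $O(1/n)$, up to the logarithm of the trace norm.
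\end{abstract}

\section{Introduction}

A transformer learns where its tokens are from a positional encoding. The encoding may be a freely learned table of vectors, or it may be built from sinusoids \citep{vaswani}, which rotary encodings apply directly to queries and keys \citep{su}. The second choice is much more restrictive: it forces shifts of position to act by a linear representation, that is, by a functor $\mathbf{B}G\to\cat{Vect}$ on the group $G$ of positions. Yet learned tables tend to produce scores that are nearly functions of the offset alone \citep{wennberg}. This suggests that little is lost by building the symmetry in.

\citet{oneill} proposed an explanation in the form of a universal property, under which every injective encoding factors linearly through the sinusoidal one. As that paper's appendix cautions, the property is limited. A linear map preserves linear relations, so it can hold only when the sinusoidal vectors are linearly independent, which requires at least as many dimensions as positions. To say something about long contexts, we need a universal property in which the dimension does not grow with the length.

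In this work we establish one. Instead of asking sinusoids to reproduce the position vectors, we ask them to reproduce the attention scores that those vectors compute. Specifically:
\begin{enumerate}
\item \textbf{A Universal Property Independent of Length.} Any bounded relative score function that arbitrary $d$-dimensional encodings approximate is approximated, to within a constant multiple of the same error, by $O_\eta(d^{3/2+\eta})$ sinusoids (Theorem~\ref{thm:main}).
\item \textbf{Content-Dependent Heads.} If a head has arbitrary query and key matrices at each position and its scores are bounded and approximately relative, then it is close to a rotary head of dimension polynomial in $d$ (Theorem~\ref{thm:content}).
\item \textbf{A Regularity Lemma with a Linear Rate.} After removing what $n$ suitable bits reveal about the row and about the column, a bounded matrix of trace norm $R$ has cut norm $O(\log R/n)$ (Theorem~\ref{thm:reg}). This is what lowers the exponent from $2$ to $3/2$.
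\item \textbf{Functoriality Has a Polynomial Cost.} Some relative scores are computed accurately by $d$-dimensional encodings but need more than $d^{1+c}$ sinusoids, even if a much larger error is allowed (Theorem~\ref{thm:lower}).
\end{enumerate}

We measure error by the largest change in any score. Changing every score by at most $\eps$ changes every softmax weight by a factor between $e^{-2\eps}$ and $e^{2\eps}$, whatever the length. An average error gives no such guarantee, because one large score can take over a whole row. The frequencies of our sinusoids are chosen to suit the head, and we make no claim for a fixed frequency schedule. We also do not determine the best exponent, which our results place in $(1,3/2]$.

\section{Background}

This section defines the two kinds of head that we compare, settles the exact case, and reviews earlier work. Throughout, $G$ is $\Z$ or a finite abelian group, and $C$ denotes an absolute constant that may change from line to line.

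\subsection{Attention Scores as Kernels}

\begin{definition}[Head]
A \emph{kernel} is a map $A\colon G\times G\to\R^{m\times m}$. It has \emph{rank} at most $d$ if $A(x,y)=Q_x^\top K_y$ for some $Q_x,K_y\in\R^{d\times m}$.
\end{definition}

Such a kernel is an attention head of dimension $d$. A token $\xi\in\R^m$ at position $x$ gives a token $\zeta$ at position $y$ the score $\xi^\top A(x,y)\zeta$. When $m=1$, the $Q_x$ and $K_y$ are arbitrary position vectors. We write $\|\cdot\|_\infty$ for the supremum of the operator norms of the values of a kernel or function. A function $F\colon G\to\R^{m\times m}$ defines the \emph{relative} kernel $M_F(x,y)=F(x-y)$, and $\rk F$ denotes the rank of $M_F$.

\subsection{Rotary Encodings as Functors}

\begin{definition}[Rotary function]
$F$ is \emph{rotary of dimension $D$} if $F(x-y)=(\rho(x)Q)^\top(\rho(y)K)$ for a homomorphism $\rho\colon G\to O(D)$ and matrices $Q,K\in\R^{D\times m}$.
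\end{definition}

Commuting orthogonal matrices split simultaneously into planar rotations and signs. Rotary functions are therefore the scores of rotary heads with freely chosen frequencies. For $m=1$ they are the real trigonometric polynomials with at most $D$ characters.

\begin{proposition}[The exact case]\label{prop:exact}
A bounded $F$ is rotary of dimension $D$ if and only if $\rk F\le D$.
\end{proposition}

\begin{proof}
A rotary function of dimension $D$ has rank at most $D$ by definition. Conversely, the functions $x\mapsto F(x-y)\zeta$ span a space $V$ of dimension $\rk F$. The translations $(\rho(y)\phi)(x)=\phi(x-y)$ act on $V$ by isometries of the supremum norm, so they lie in a compact group and preserve an inner product. Let $K\zeta=F(\cdot)\zeta$, let $Q^\top$ be evaluation at $0$, and pad with unused coordinates.
\end{proof}

This fact is classical. Our subject is its approximate form, which compares the errors
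\[
a_d(F)=\inf_{\operatorname{rank}A\le d}\|M_F-A\|_\infty,
\qquad
r_D(F)=\inf_{\rk P\le D}\|F-P\|_\infty
\]
of the best \emph{arbitrary} head and the best \emph{rotary} head for a bounded $F$. Clearly $a_d(F)\le r_d(F)$.

\subsection{Kernels as Operators}

Let $G$ be finite, with the uniform probability measure. A kernel acts on $L^2(G;\R^m)$ by $(A\phi)(x)=\E_yA(x,y)\phi(y)$. We write $\|A\|_{\tr}$ for the sum of its singular values and $\|A\|_{(d)}$ for the sum of the $d$ largest. Comparison with the Hilbert--Schmidt norm gives
\begin{equation}\label{eq:hs}
\|A\|_{(d)}\le\sqrt{dm}\,\|A\|_\infty .
\end{equation}
In the basis of characters, $M_F$ is block diagonal with blocks $\hat F(\chi)=\E_tF(t)\overline{\chi(t)}$. We put $\|F\|_\FA=\|M_F\|_{\tr}$, which equals $\sum_\chi|\hat F(\chi)|$ when $m=1$. Always $\|F\|_\infty\le\|F\|_\FA$.

The \emph{diagonal average} of a kernel is $(\av A)(t)=\E_yA(y+t,y)$. Since $M_{\av A}$ is an average of translates of $A$,
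\begin{equation}\label{eq:av}
\|\av A\|_\infty\le\|A\|_\infty,\qquad\|\av A\|_\FA\le\|A\|_{\tr}.
\end{equation}
A \emph{density} is a function $\nu\ge0$ with $\E\nu=1$, and $(F*\nu)(t)=\E_sF(t-s)\nu(s)$.

\subsection{Related Work}

The \textbf{algebraic view of positional encodings} treats positions as elements of a group or monoid and encodings as structure-preserving maps \citep{kogkalidis,oneill}. \citet{schenck} prove a universality theorem for rotation-based encodings that are exactly translation invariant. More recent work studies the geometry of encodings \citep{cirrincione} and the formal languages that rotary transformers recognise \citep{jerad}. These results do not compare sinusoids with encodings that are only approximately relative.

Our question is also one of \textbf{stability for functional equations}. Approximate unitary representations of amenable groups are close to exact ones \citep{kazhdan}, but an approximate low-rank factorisation need not supply an approximate representation. The equation $f(x+y)=\sum_{i\le d}u_i(x)v_i(y)$ is stable in the qualitative sense that a bounded defect implies a bounded distance from a solution \citep{shulman}. For bounded $f$ this carries no information. In the Frobenius norm, the best low-rank approximation of a convolution matrix is itself a convolution, and \citet{kapralov} prove a version for positive semidefinite Toeplitz matrices with logarithmic losses in the length.

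The closest results concern \textbf{approximate rank and approximate Fourier sparsity} in communication complexity. For $|f|\le1$ and constant error, approximate rank $d$ gives an approximant with $\|\cdot\|_\FA=O(\sqrt d)$. Sampling its characters then gives sparsity $O(d\log|G|)$; see \citet{bruck}, \citet{lee} and the account in \citet{cms}. If $f$ is Boolean, its matrix has only $2^{O(d)}$ distinct rows, and passing to a quotient of $G$ gives $O(d^2)$. We know of no earlier subquadratic bound, no bound independent of $|G|$ for real-valued $f$, and no polynomial separation between the two quantities.

Several of our \textbf{techniques} have known sources. Sampling characters and then smoothing is used by \citet{cls}. The proof of Theorem~\ref{thm:reg} combines a discrete form of stochastic localisation \citep{eldan} with the polynomial argument behind Pisier's bound on the Rademacher projection \citep{pisier89}. The lower bound starts from the non-rigidity of Hadamard and circulant matrices \citep{alman,dvir}, whose $L^p$ form for Walsh functions is due to \citet{malykhin}. We prove the variants that we need.

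\section{Sinusoidal Encodings as Universal Approximants}

\subsection{Position Vectors}

\begin{theorem}[Universality of sinusoids]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $G$ be $\Z$ or a finite abelian group, let $f\colon G\to\R$ be bounded, and let $d,\ell\ge1$ be integers. Then
\[
r_D(f)\le C^{\ell}\,a_d(f)\qquad\text{whenever}\qquad D\ge C^{\ell}\,d^{\,3/2+3/\ell}.
\]
\end{theorem}

The full proof is in Appendix~\ref{app:main}. A fixed $\ell\ge3/\eta$ gives the statement in the abstract. Taking $\ell\approx\sqrt{\log d}$ gives dimension $d^{3/2+o(1)}$ with an error factor of $d^{o(1)}$.

\paragraph{Where the exponent comes from.}
Scale the error to $1$. After removing $O(d)$ frequencies, $f$ is close to a function of Fourier norm $w=O(\sqrt d)$. The part of this function that $n$ bits of information about the position can detect is approximated by about $w^2n$ sampled characters. A covering argument shows that $n\approx d$ bits detect everything that matters, which gives about $d^2$ characters. Our regularity lemma shows that with only slightly more than $d/w$ bits, the undetected part can already be replaced by a function of much smaller Fourier norm. Each round of this replacement costs about $wd\le O(d^{3/2})$ characters, and a constant number of rounds suffice.

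The theorem applies to heads with additive encodings and to finite contexts. Both corollaries are proved in Appendix~\ref{app:cor}.

\begin{corollary}[Additive encodings]\label{cor:add}
Let $(p_x)_{x\in G}$ be bounded position vectors, and let a head of dimension $d$ have scores $\langle W_Q(\xi+p_x),W_K(\zeta+p_y)\rangle$. Suppose that, for all tokens $\xi,\zeta$ in some set, the score is within $\eps$ of a function of $(\xi,\zeta,x-y)$. Then all these scores are within $C^\ell\eps$ of $\langle u_\xi,v_\zeta\rangle+g(x-y)$, where $u_\xi,v_\zeta\in\R^{d+2}$ and $g$ is rotary of dimension at most $C^\ell d^{3/2+3/\ell}$.
\end{corollary}

\begin{corollary}[Finite contexts]\label{cor:window}
Let $|f|\le B$ and $0<\eps\le B$. Suppose that the matrix $(f(x-y))_{0\le x,y<N}$ is entrywise within $\eps$ of a matrix of rank $d$. Then, on $|t|\le N/2$, the function $f$ is within $C^\ell\eps$ of a rotary function of dimension at most $C^\ell(d\log(2B/\eps))^{3/2+3/\ell}$.
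\end{corollary}

\subsection{Content-Dependent Heads}

Rotary heads let position interact with content. They remain universal when compared with heads that use a separate query matrix and key matrix at every position.

\begin{theorem}[Universality of rotary heads]\label{thm:content}
Let $G$ be $\Z$ or a finite abelian group, and let $F\colon G\to\R^{m\times m}$ be bounded. Then
\[
r_D(F)\le24\,a_d(F)\qquad\text{whenever}\qquad D\ge C\,d^2\min(m,d)^2\log(2d).
\]
\end{theorem}

Since the error is an operator norm, this controls the scores of all unit-norm tokens at once. The dimension $O(d^4\log 2d)$ suffices whatever the width $m$ of the residual stream. The proof is in Appendix~\ref{app:content}.

\section{Regularity of Bounded Score Matrices}\label{sec:reg}

In this section $G$ is finite and $m=1$. An \emph{$n$-bit message} is a random variable $c\in\{\pm1\}^n$ that is jointly distributed with a uniform $x\in G$. It defines the operator
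\[
(P_c\phi)(x)=\E\bigl[\,\E[\phi(x)\mid c]\bigm|x\,\bigr].
\]
This operator has a symmetric non-negative kernel and fixes constants. It satisfies $0\preceq P_c\preceq I$ and has rank at most $2^n$. We write
\[
\|\Delta\|_\square=\max\{\langle\alpha,\Delta\beta\rangle:\ \alpha,\beta\colon G\to[-1,1]\},
\]
which is equivalent to the cut norm.

\begin{theorem}[Regularity with a linear rate]\label{thm:reg}
Let $\|\Delta\|_\infty\le1$ and $\|\Delta\|_{\tr}\le R$, where $R\ge2$. For every $n\ge1$ there are messages $c,c'$ of at most $n$ bits with
\[
\|(I-P_c)\,\Delta\,(I-P_{c'})\|_\square\le\frac{32\log_2R}{n}.
\]
\end{theorem}

For comparison, the weak regularity lemma of \citet{frieze} gives the rate $n^{-1/2}$ for arbitrary bounded matrices. We need one fact about polynomials.

\begin{lemma}\label{lem:bern}
Let $\Psi(\lambda)=\sum_jb_j\lambda^j$ be a real polynomial with $|\Psi|\le1$ on $[-1,1]$ and $\sum_j|b_j|\le R$, where $R\ge2$. Then $|b_1|\le8\log_2R$.
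\end{lemma}

\begin{proof}
The truncation of $\Psi$ at degree $J=\lceil\log_2R\rceil$ is bounded by $1+R2^{-J}\le2$ on $[-\frac12,\frac12]$. Bernstein's inequality says that a polynomial of degree $J$ bounded by $M$ on $[-a,a]$ has derivative at most $JM/a$ in absolute value at $0$. Hence $|b_1|\le4J$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
We build a message $c$ about $x$ and a message $c'$ about $y$ one bit at a time, with $(x,c)$ independent of $(y,c')$. Suppose that $j-1$ bits of each have been defined, and let $P,P'$ be their operators. Let
\[
\gamma_j=\|(I-P)\Delta(I-P')\|_\square
\]
be attained at $\alpha,\beta$. Given $x$ and the earlier bits $c_{<j}$, draw $c_j\in\{\pm1\}$ with mean $\frac12(\alpha(x)-\E[\alpha(x)\mid c_{<j}])$. Draw $c'_j$ in the same way from $\beta$ and $y$.

Each new bit has mean zero given the earlier bits, so $c$ and $c'$ are uniform on $\{\pm1\}^n$. Also $\E[c_j\mid x]=\frac12((I-P)\alpha)(x)$, and likewise for $c'_j$. Therefore $\E[\Delta(x,y)c_jc'_j]=\gamma_j/4$. Now consider
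\[
\Psi(\lambda)=\E\Bigl[\Delta(x,y)\prod_{j=1}^n(1+\lambda c_jc'_j)\Bigr].
\]
For $|\lambda|\le1$ the product is non-negative and has mean $1$, so $|\Psi(\lambda)|\le1$. The linear coefficient of $\Psi$ is $\frac14\sum_j\gamma_j$.

Let $\Delta(x,y)=\sum_i\sigma_iu_i(x)v_i(y)$ be a singular value decomposition. The products $c_S=\prod_{j\in S}c_j$ are orthonormal. By the Cauchy--Schwarz and Bessel inequalities, the absolute values of the coefficients of $\Psi$ sum to at most
\[
\sum_i\sigma_i\sum_S\bigl|\E[u_i(x)c_S]\bigr|\,\bigl|\E[v_i(y)c'_S]\bigr|\le\sum_i\sigma_i\le R.
\]
Lemma~\ref{lem:bern} gives $\sum_j\gamma_j\le32\log_2R$. Choose $j$ with $\gamma_j$ smallest, and keep the first $j-1$ bits of each message.
\end{proof}

\section{The Cost of Functoriality}

In the exact case, a rotary head needs no more dimensions than an arbitrary one. One might hope that $D=O(d)$ also suffices in Theorem~\ref{thm:main}. It does not.

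\begin{theorem}[A polynomial separation]\label{thm:lower}
There is $c>0$ such that, for infinitely many $d$, some function $f$ on a finite cyclic group satisfies
\[
a_d(f)\le d^{-c}\qquad\text{and}\qquad r_D(f)\ge\frac{c}{\log d}\quad\text{for all }D\le d^{1+c}.
\]
The same bounds hold for $f$ regarded as a periodic function on $\Z$.
\end{theorem}

We give the proof in Appendix~\ref{app:lower}. An arbitrary encoding can save dimensions by concentrating its error on rare pairs of positions. We average many shifted copies of such an encoding, so that every pair of positions has small total error, and we tag each copy with its own frequency. The tags force a sinusoidal approximant to treat the copies separately.

\begin{remark}[Other functors]
The definition of $r_D$ allows every relative kernel of rank at most $D$. The lower bound therefore covers relative scores built from any linear representation of $\Z$, orthogonal or not. It also covers those built from the affine actions of \citet{oneill}, which are linear in one more dimension.
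\end{remark}

\section{Discussion}

Sinusoidal encodings do have a universal property that survives at arbitrary length. Any head whose scores are bounded and uniformly close to relative can be replaced by a functorial one, with a constant-factor increase in error and a polynomial increase in dimension. A learned table has more parameters as the context grows, but those parameters yield at most a polynomial saving in dimension for relative scores. Theorem~\ref{thm:lower} shows that some polynomial saving is real.

Commutativity is essential here. On $\mathrm{SL}_2(\mathbb F_p)$, the identity matrix is a relative kernel, and random projection approximates it within $\eps$ in rank $O(\eps^{-2}\log p)$. Every non-trivial representation of this group has dimension at least $(p-1)/2$, so no polynomial bound holds for all finite groups.

\paragraph{Scope and Future Directions.}
The main open problem is the best exponent. Our constant $c$ is very small, and our separating functions are real-valued, so a separation for Boolean functions also remains open. We do not know whether the error factor in Theorem~\ref{thm:main} can be made independent of $\ell$. The results are asymptotic, and the classical bound $O(d\log|G|)$ is smaller than ours when $\log|G|\ll\sqrt d$. Finally, we assume accurate scores on a full square of position pairs. Causal masks, and scores too negative to affect the softmax, lead to weaker hypotheses that we have not treated.

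\appendix

\section{Tools for the Upper Bounds}

\subsection{Reduction to Finite Groups}

\begin{lemma}\label{lem:Z}
Fix $m,d,D$ and $\Lambda>0$. If $r_D(F)\le\Lambda a_d(F)$ holds for all $F$ on all finite cyclic groups, then $r_D(F)\le4\Lambda a_d(F)$ for all bounded $F$ on $\Z$.
\end{lemma}

\begin{proof}
Let $\eps>a_d(F)$, and let $A$ have rank at most $d$ with $\|M_F-A\|_\infty\le\eps$. The rows $A(x,\cdot)$ form a bounded subset of a normed space of dimension at most $dm$. Infinitely many of them are therefore within $\eps/2$ of each other. It follows that $\|F(\cdot+N)-F\|_\infty\le5\eps/2$ for arbitrarily large $N$.

For such an $N$, define $F_N$ on $\Z/N$ by restricting $F$ to $(-N/2,N/2]$. If $0\le x,y<N$, the representative of $x-y$ differs from $x-y$ by $0$ or $\pm N$. Hence $a_d(F_N)\le7\eps/2$. So there is an $N$-periodic $P_N$ of rank at most $D$ that is within $4\Lambda\eps$ of $F$ on $(-N/2,N/2]$. The $P_N$ are uniformly bounded, and a subsequence converges pointwise. The limit is within $4\Lambda\eps$ of $F$ on $\Z$. It has rank at most $D$, since this condition is the vanishing of minors.
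\end{proof}

In the rest of this appendix and in Appendices~\ref{app:main} and~\ref{app:content}, $G$ is finite. Singular value decompositions of the blocks $\hat F(\chi)$ give
\begin{equation}\label{eq:svd}
F(t)=\sum_i\sigma_i\,\chi_i(t)\,a_ib_i^*,
\end{equation}
where $a_i,b_i\in\mathbb C^m$ are unit vectors and $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $M_F$. The real part of each term has rank at most $2$.

\subsection{Removing the Largest Frequencies}

\begin{lemma}\label{lem:extract}
Suppose that $M_F=B+T+\Delta$,  where $B$ has rank at most $d$, and put $V=\|T\|_{\tr}+\|\Delta\|_{(d)}$. Then there are functions $P,H$ with
\[
\rk P\le2d,\qquad\|H\|_\FA\le7V,\qquad\|F-P-H\|_\infty\le\|\Delta\|_\infty .
\]
\end{lemma}

\begin{proof}
Let $P$ be the real part of the sum of the first $d$ terms of \eqref{eq:svd}. By Weyl's inequality, $\sigma_{d+i}$ is at most the $i$th singular value of $M_F-B$. Taking real parts does not increase $\|\cdot\|_{(d)}$, so $\|M_{F-P}\|_{(d)}\le\|T+\Delta\|_{(d)}\le V$.

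The kernel $B-M_P=M_{F-P}-T-\Delta$ has rank at most $3d$, and its $(d)$-norm is at most $2V$. Its trace norm is therefore at most $6V$. Put $H=\av(B-M_P+T)$. Then $F-P-H=\av\Delta$, and \eqref{eq:av} gives both bounds.
\end{proof}

\subsection{Sampling a Smoothed Function}

\begin{lemma}\label{lem:sample}
Let $\|H\|_\FA\le w$ with $w\ge1$, and let $\nu\le e^L$ be a density. Then there is $P$ with $\|H*\nu-P\|_\infty\le1$ and $\rk P\le Cw^2(L+m)$.
\end{lemma}

\begin{proof}
By \eqref{eq:svd}, $H/w$ is the expectation of a random real function of rank at most $2$ and supremum norm at most $1$. Let $Z$ be $w$ times the average of $s$ independent copies.

Let $\mathcal N$ be a $\frac14$-net of the unit sphere of $\R^m$ with at most $9^m$ points. Every matrix $X$ satisfies $\|X\|_{\op}\le2\max_{\xi,\zeta\in\mathcal N}\xi^\top X\zeta$. Put $X_{\xi\zeta}=\xi^\top(Z-H)\zeta$ and fix $\lambda>0$. By Hoeffding's lemma, some outcome of the sample satisfies
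\[
\sum_{\xi,\zeta\in\mathcal N}\E_t\,e^{\lambda X_{\xi\zeta}(t)}\le e^{5m+\lambda^2w^2/(2s)}.
\]
For that outcome, Jensen's inequality and $\nu\le e^L$ give, at every $t$,
\[
e^{\lambda(X_{\xi\zeta}*\nu)(t)}\le(e^{\lambda X_{\xi\zeta}}*\nu)(t)\le e^{L+5m+\lambda^2w^2/(2s)}.
\]
With the optimal $\lambda$ we obtain $\|(Z-H)*\nu\|_\infty\le2w\sqrt{2(L+5m)/s}$. Take $s=\lceil8w^2(L+5m)\rceil$ and $P=Z*\nu$, which has rank at most $2s$.
\end{proof}

\section{Proof of the Universality of Sinusoids}\label{app:main}

Here $m=1$. We first choose a smoothing that captures almost everything a short message can detect. We then use it to reduce the Fourier norm, and finally we iterate.

\subsection{Choosing the Smoothing}

\begin{lemma}\label{lem:smooth}
Let $\|h\|_\FA\le w$, and let $n,q\ge1$ be integers. There is a density $\nu\le2^{nq^2}$ with $0\le\hat\nu\le1$ such that $h'=h-h*\nu$ satisfies
\[
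\sum_\chi|\widehat{h'}(\chi)|\,\|P_c\chi\|_2\le w/q
\]
for every message $c$ of at most $n$ bits.
\end{lemma}

\begin{proof}
For a message $c$ and a character $\chi$, put
\[
e_c(\chi)=\langle P_c\chi,\chi\rangle=\E\bigl|\E[\chi(x)\mid c]\bigr|^2\in[0,1].
\]
Then $\|P_c\chi\|_2^2\le e_c(\chi)$. Define $\Phi(c)=\sum_\chi|\hat h(\chi)|e_c(\chi)\in[0,w]$.

Start with the empty message. As long as it is possible, append a message of at most $n$ bits, drawn independently given $x$, that increases $\Phi$ by more than $w/q^2$. The process stops at a message $b$ with at most $nq^2$ bits. Put $\nu=\av P_b$. This is a density with $\hat\nu=e_b$, and
\[
\nu\le\sum_\chi e_b(\chi)=\operatorname{trace}P_b\le2^{nq^2}.
\]

Let $c$ have at most $n$ bits. For $s\in G$, let $c^s$ be drawn from $x+s$ by the rule for $c$, independently of $b$ given $x$. Fix $\chi$, and put
\[
\varrho=\chi(x)-\E[\chi(x)\mid b],\qquad z_s=\E[\chi(x)\mid c^s].
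\]
Then $\E|z_s|^2=e_c$ and $\E[z_s\mid x]=\overline{\chi(s)}(P_c\chi)(x+s)$. The average of the last expression over $s$ is $e_c\chi(x)$. Conditional independence thus gives $\E_s\E[\varrho\,\overline{z_s}]=e_c(1-e_b)$. If $e_c>0$, it follows that
\[
\E_s\bigl[e_{(b,c^s)}-e_b\bigr]
=\E_s\E\bigl|\E[\varrho\mid b,c^s]\bigr|^2
\ge\E_s\frac{|\E[\varrho\,\overline{z_s}]|^2}{e_c}
\ge e_c(1-e_b)^2 .
\]
The resulting inequality is trivial if $e_c=0$. Since no $c^s$ could be appended, $\sum_\chi|\hat h|(1-e_b)^2e_c\le w/q^2$. Cauchy--Schwarz now gives $\sum_\chi|\hat h|(1-e_b)\sqrt{e_c}\le w/q$, as required.
\end{proof}

\subsection{Reducing the Fourier Norm}

We use the factorisation form of Grothendieck's theorem \citep[Section~2]{pisier12}. For every real kernel $\Delta$ there are densities $\pi,\pi'$ such that, for all real $\alpha,\beta$,
\begin{equation}\label{eq:groth}
|\langle\alpha,\Delta\beta\rangle|\le2\|\Delta\|_\square\,(\E\,\pi\alpha^2)^{1/2}(\E\,\pi'\beta^2)^{1/2}.
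\end{equation}

Call $f$ \emph{$(d,\eps,w)$-controlled} if there are a kernel $A$ of rank at most $d$ and a function $h$ with
\[
\|M_f-A\|_\infty\le\eps,\qquad\|f-h\|_\infty\le\eps,\qquad\|h\|_\FA\le w\eps .
\]

\begin{lemma}\label{lem:round}
Let $f$ be $(d,\eps,w)$-controlled with $1\le w\le7\sqrt d$, and let $q\ge1$ be an integer. There is $p$ with $\rk p\le Cq^5wd\log(2d)$ such that $f-p$ is $(3d,35\eps,w/q)$-controlled.
\end{lemma}

\begin{proof}
Scale so that $\eps=1$. Put
\[
n=\lceil256\,q^3d\log_2(11d)/w\rceil\le Cq^3d\log(2d)/w,
\]
and take $\nu$ from Lemma~\ref{lem:smooth}.

\emph{The smoothed part.} Lemma~\ref{lem:sample} gives $p_1$ with $\|h*\nu-p_1\|_\infty\le1$. Hence
\begin{equation}\label{eq:p1}
\|f*\nu-p_1\|_\infty\le2,\qquad\rk p_1\le Cw^2nq^2\le Cq^5wd\log(2d).
\end{equation}

\emph{Regularising the error.} Put $f'=f-f*\nu$, $h'=h-h*\nu$ and $A'=A-M_\nu A$. Then $A'$ has rank at most $d$, and
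\begin{equation}\label{eq:primes}
\|M_{f'}-A'\|_\infty\le2,\qquad\|f'-h'\|_\infty\le2,\qquad\|h'\|_\FA\le w.
\end{equation}
The kernel $\Delta=M_{h'}-A'$ satisfies $\|\Delta\|_\infty\le4$. Since $\|A'\|_\infty\le w+4$, \eqref{eq:hs} gives $\|\Delta\|_{\tr}\le w+\sqrt d\,(w+4)\le42d$. Theorem~\ref{thm:reg}, applied to $\Delta/4$, yields messages $c,c'$ of at most $n$ bits with
\[
\|(I-P_c)\Delta(I-P_{c'})\|_\square\le\frac{128\log_2(11d)}{n}\le\frac{w}{2q^3d}.
\]
Apply \eqref{eq:groth} to this kernel. Let $J$ and $J'$ be multiplication by the indicators of $\{\pi\le q^2\}$ and $\{\pi'\le q^2\}$. The complements of these sets have measure at most $q^{-2}$. Put
\[
U=J(I-P_c),\qquad U'=J'(I-P_{c'}),\qquad\Delta_1=U\Delta U'^\top .
\]
By \eqref{eq:groth}, $\Delta_1$ has operator norm at most $w/(qd)$, so $\|\Delta_1\|_{(d)}\le w/q$. Both $U$ and $U'$ have norm at most $2$ on $L^\infty$, so $\|\Delta_1\|_\infty\le16$.

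\emph{The effect on $h'$.} Both $U$ and $U'$ are contractions on $L^2$. For a character $\chi$ we have $\|\chi-U\chi\|_2\le1/q+\|P_c\chi\|_2$, and similarly for $U'$. Expand $M_{h'}(x,y)=\sum_\chi\widehat{h'}(\chi)\chi(x)\overline{\chi(y)}$. Then Lemma~\ref{lem:smooth} shows that $T=M_{h'}-UM_{h'}U'^\top$ satisfies
\[
\|T\|_{\tr}\le\sum_\chi|\widehat{h'}(\chi)|\bigl(\|\chi-U\chi\|_2+\|\chi-U'\chi\|_2\bigr)\le4w/q .
\]

\emph{The new approximant.} We have $M_{h'}=UA'U'^\top+T+\Delta_1$, and the first term has rank at most $d$. Lemma~\ref{lem:extract} gives $p_2$ and $h_1$ with
\[
\rk p_2\le2d,\qquad\|h_1\|_\FA\le35w/q,\qquad\|h'-p_2-h_1\|_\infty\le16.
\]
Set $p=p_1+p_2$, so that $f-p=(f'-p_2)+(f*\nu-p_1)$. By \eqref{eq:p1} and \eqref{eq:primes}, $f-p$ is within $20$ of $h_1$. Likewise $M_{f-p}$ is within $4$ of $A'-M_{p_2}$, which has rank at most $3d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

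\begin{proof}
By Lemma~\ref{lem:Z} we may assume that $G$ is finite. Let $\eps>a_d(f)$, and write $M_f=A+\Delta$ with $A$ of rank at most $d$ and $\|\Delta\|_\infty\le\eps$. By \eqref{eq:hs} and Lemma~\ref{lem:extract} with $T=0$, there is $p_0$ of rank at most $2d$ such that $f-p_0$ is $(3d,\eps,7\sqrt d)$-controlled.

Put $q=\lceil(7\sqrt d)^{1/\ell}\rceil\le14\,d^{1/(2\ell)}$. Apply Lemma~\ref{lem:round} repeatedly until $w\le1$, which takes at most $\ell$ rounds. The final remainder has supremum norm at most $2\cdot35^\ell\eps$. In every round the rank parameter is at most $3^\ell d$ and $w\le7\sqrt d$. The sum of the subtracted functions therefore has rank at most
\[
2d+\ell\cdot Cq^5\sqrt d\cdot3^\ell d\,\log(2\cdot3^\ell d)\le C^\ell d^{\,3/2+3/\ell}.
\]
Here we used $\log(2d)\le2\ell(2d)^{1/(2\ell)}$. Finally, let $\eps$ decrease to $a_d(f)$.
\end{proof}

\section{Proof of the Universality of Rotary Heads}\label{app:content}

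\begin{proof}[Proof of Theorem~\ref{thm:content}]
By Lemma~\ref{lem:Z}, it is enough to obtain the factor $6$ for finite $G$. After scaling, suppose that $\|M_F-A\|_\infty\le1$ with $A(x,y)=Q_x^\top K_y$.

Suppose first that $m>d$. Let $\Pi,\Pi'$ be orthogonal projections of rank $d$ whose ranges contain those of $Q_0^\top$ and $K_0^\top$. The matrix $F(t)$ is within $1$ of both $Q_0^\top K_{-t}$ and $Q_t^\top K_0$, so $\|F-\Pi F\Pi'\|_\infty\le2$. In bases for the two ranges, $\Pi F\Pi'$ satisfies our hypothesis with $m=d$. It therefore suffices to obtain error $4$ when $m\le d$.

By \eqref{eq:hs} and Lemma~\ref{lem:extract}, there is $P$ of rank at most $2d$ such that $F_1=F-P$ is within $1$ of some $H$ with $\|H\|_\FA\le w:=7\sqrt{dm}$. The kernel $A_1=A-M_P$ has rank at most $3d$ and is within $1$ of $M_{F_1}$. Its rows lie in a ball of radius $w+2$ in a normed space of dimension at most $3dm$. By the volumetric covering bound, there is a set $S\subseteq G$ of measure at least $e^{-L}$, where $L\le Cdm\log(2d)$, whose rows are within $1$ of each other.

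Fix $x_0\in S$. Then $\|F_1(\cdot+x-x_0)-F_1\|_\infty\le3$ for $x\in S$. Using cells of diameter $\frac12$ in place of $1$ changes only the constant in $L$ and improves this to $\frac52$. Let $\nu\le e^L$ be the uniform density on $x_0-S$. Then
\[
\|F_1-H*\nu\|_\infty\le\|F_1-F_1*\nu\|_\infty+1\le\tfrac72 .
\]
Lemma~\ref{lem:sample}, applied to $2H$, approximates $H*\nu$ within $\frac12$ by a function of rank at most $Cw^2(L+m)\le Cd^2m^2\log(2d)$. Adding $P$ completes the proof.
\end{proof}

\section{Proof of the Polynomial Separation}\label{app:lower}

\subsection{A Function with Rare Errors}

Let $k$ be large and $N=2^k$. Let $G_0=\prod_{l\le k}\Z/n_l$, where $n_1,\dots,n_k$ are the first $k$ odd primes. Then $\log|G_0|=O(k\log k)$. Put $\delta=10^{-5}$, and let $\|\cdot\|_1$ denote the mean absolute value.

\begin{lemma}\label{lem:rare}
For large $k$ there are a function $h\colon G_0\to\R$ and a kernel $\Delta$ such that:
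\begin{enumerate}
\item $\rk h\le2N$, and $M_h-\Delta$ has rank at most $8Ne^{-\delta^2k/2}$;
\item $\|\Delta\|_1\le e^{-k/1000}$ and $\|\Delta\|_\infty\le N$;
\item $\|h-p\|_1\ge\frac14$ for every $p\colon G_0\to\R$ with $\rk p\le N/k^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\theta_l(x)=2\pi x_l/n_l$ and $v(x)=\bigotimes_l(1,e^{i\theta_l(x)})^\top\in\mathbb C^N$. The coordinates $v_S$ are distinct characters. Let $g_S$ be independent complex Gaussians with $\E|g_S|^2=1$, and define
\[
\Gamma(a,b)=N^{-1/2}\sum_Sg_Sa_S\overline{b_S},\qquad h=\re N^{-1/2}\sum_Sg_Sv_S .
\]
Then $\rk h\le2N$ and $h(x-y)=\re\Gamma(v(x),v(y))$. We show that each claim holds with probability tending to $1$.

\emph{Rotating the characters.} Let
\[
U(\tau)=\begin{pmatrix}\cos\tau&\sin\tau\\-\sin\tau&\cos\tau\end{pmatrix}^{\otimes k}.
\]
The two entries of the $l$th factor of $U(\tau)v(x)$ have squared moduli $1\pm\sin2\tau\cos\theta_l(x)$. Hence
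\[
\E_g\bigl|\Gamma(U(\tau)v(x),U(\tau')v(y))\bigr|^2=\prod_l(1+u_l),
\qquad u_l=\sin2\tau\sin2\tau'\cos\theta_l(x)\cos\theta_l(y).
\]
Take $\tau,\tau'\in[\pi/12,5\pi/12]$, and let $x,y$ be independent and uniform. The $u_l$ are then independent, with $\E u_l=0$ and $\E u_l^2\ge1/64$. Since $\sqrt{1+u}\le1+u/2-u^2/12$ on $[-1,1]$,
\begin{equation}\label{eq:gain}
\E_{g,x,y}\bigl|\Gamma(U(\tau)v(x),U(\tau')v(y))\bigr|\le e^{-k/768}.
\end{equation}

\emph{Extrapolating to the identity.} Put $J=\lfloor\delta k\rfloor$. Let $\tau_0,\dots,\tau_{2J}$ be equally spaced from $\pi/12$ to $5\pi/12$, and put $z_a=e^{i\tau_a}$. Then $|z_a-z_b|\ge|a-b|/(3J)$. The Lagrange polynomials $L_a$ for these nodes satisfy
\[
\sum_a|L_a(1)|\le\sum_a\frac{(6J)^{2J}}{a!\,(2J-a)!}\le(6e)^{2J}\le e^{6\delta k}.
\]
Put $Z=\sum_aL_a(1)z_a^JU(\tau_a)$. The matrices $U(\tau)$ have a common eigenbasis, with eigenvalues $e^{ij\tau}$, where $j$ runs over the sums of $k$ signs. Interpolating $z^{j+J}$ shows that $Z$ fixes every eigenvector with $|j|\le J$. By Hoeffding's inequality, $I-Z$ has rank at most $2Ne^{-\delta^2k/2}$.

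Define $\Delta(x,y)=\re\Gamma(Zv(x),Zv(y))$. Claim 1 follows from
\[
(M_h-\Delta)(x,y)=\re\Gamma((I-Z)v(x),v(y))+\re\Gamma(Zv(x),(I-Z)v(y)).
\]
By \eqref{eq:gain}, $\E_g\|\Delta\|_1\le e^{12\delta k-k/768}=o(e^{-k/1000})$. Also $\|\Delta\|_\infty\le\sqrt N\,e^{12\delta k}\max_S|g_S|$, and $\max_S|g_S|\le k$ with high probability. Markov's inequality now gives claim 2.

\emph{No sparse approximation.} For a fixed $p$, symmetry gives $\E_g\|h-p\|_1\ge\E_g\|h\|_1=\pi^{-1/2}>0.56$. The map $g\mapsto\|h-p\|_1$ is $N^{-1/2}$-Lipschitz. By Gaussian concentration, $\|h-p\|_1<\frac12$ has probability at most $e^{-N/C}$. In the same way, $\|h\|_1\le1$ with high probability, so we need only consider $p$ with $\|p\|_1\le2$.

Let $s=\lfloor N/k^2\rfloor$. There are at most $|G_0|^s$ sets of $s$ characters. For each set, the real functions in its span with $\|p\|_1\le2$ have a $\frac14$-net in $\|\cdot\|_1$ of size at most $17^s$. Since $(17|G_0|)^s=e^{o(N)}$, a union bound over the nets proves claim 3.
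\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Put $K=N^3$ and $\kappa=e^{-k/1000}$. Choose $x_a,y_a\in G_0$ independently and uniformly for $a\le K$. For fixed $(x,y)$, Hoeffding's inequality shows that
\begin{equation}\label{eq:spread}
\frac1K\sum_a|\Delta(x+x_a,y+y_a)|\le2\kappa
\end{equation}
fails with probability at most $e^{-2N\kappa^2}$, which is less than $|G_0|^{-2}$ for large $k$. Fix a choice for which \eqref{eq:spread} holds at all $(x,y)$, and put $h_a(t)=h(t+x_a-y_a)$.

Take $K$ further distinct odd primes $n'_a$. The group $G=G_0\times\prod_a\Z/n'_a$ is cyclic. With $\phi_a(z)=2\pi z_a/n'_a$, define
\[
f(t,z)=\frac1K\sum_ah_a(t)\cos\phi_a(z).
\]

\emph{An arbitrary encoding.} The kernel
\[
\frac1K\sum_a(M_h-\Delta)(x+x_a,y+y_a)\,\cos(\phi_a(z)-\phi_a(z'))
\]
has rank at most $d:=\lceil16KNe^{-\delta^2k/2}\rceil$. By \eqref{eq:spread}, it is within $2\kappa$ of $M_f$. Thus $a_d(f)\le2e^{-k/1000}$.

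\emph{A sinusoidal encoding.} Suppose that $\rk p\le KN/(2k^2)$ and $\|f-p\|_\infty\le\eps$, where $\eps>0$. Then $f-p$ has at most $5KN$ non-zero Fourier coefficients, so $\|f-p\|_\FA\le\sqrt{5KN}\,\eps\le8^k\eps$. Put
\[
p_a(t)=2K\,\E_z\,p(t,z)\cos\phi_a(z).
\]
Each character of $p$ contributes to at most one $p_a$, so $\sum_a\rk p_a\le\rk p$. At least half of the $p_a$ therefore have rank at most $N/k^2$. Claim 3 of Lemma~\ref{lem:rare} is invariant under translation, and so
\begin{equation}\label{eq:far}
\frac1K\sum_a\|h_a-p_a\|_1\ge\frac18 .
\end{equation}

Now fix $t$, let $s_a$ be the sign of $h_a(t)-p_a(t)$, and consider
\[
\Psi(\lambda)=\E_z\Bigl[(f-p)(t,z)\prod_a(1+\lambda s_a\cos\phi_a(z))\Bigr].
\]
For $|\lambda|\le1$ the product is a density, so $|\Psi(\lambda)|\le\eps$. Each Fourier term of $f-p$ contributes at most one monomial to $\Psi$, with a coefficient no larger in modulus. The absolute values of the coefficients of $\Psi$ thus sum to at most $8^k\eps$. Lemma~\ref{lem:bern} gives
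\[
\frac1{2K}\sum_a|h_a(t)-p_a(t)|=\Psi'(0)\le24k\eps .
\]
Averaging over $t$ and using \eqref{eq:far}, we obtain $\eps\ge1/(384k)$.

Finally, $\log d=(\log16-\delta^2/2)k+O(1)$, whereas $KN/(2k^2)=16^{k-o(k)}$. For a sufficiently small $c>0$ and all large $k$, this proves both bounds on $G$.

On $\Z$, the low-rank kernel extends periodically. Any approximant $p$ of rank at most $D$ with finite error is bounded, so by Proposition~\ref{prop:exact} it has at most $D$ characters. The averages $\frac1n\sum_{j\le n}p(\cdot+j|G|)$ converge to the sum of its $|G|$-periodic terms, and averaging does not increase the error. The lower bound on $G$ therefore applies.
\end{proof}

\section{Additive Encodings and Finite Contexts}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:add}]
Write $s_{\xi\zeta}(x,y)$ for the score, and fix a token $o$. By bilinearity,
\[
s_{\xi\zeta}(x,y)=s_{oo}(x,y)+\alpha_\xi(y)+\beta_\zeta(x)+\langle W_Q(\xi-o),W_K(\zeta-o)\rangle,
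\]
where $\alpha_\xi=s_{\xi o}-s_{oo}$ depends only on $y$, and $\beta_\zeta=s_{o\zeta}-s_{oo}$ depends only on $x$. Taking $x=y$ in the hypothesis shows that $\alpha_\xi$ and $\beta_\zeta$ are each within $2\eps$ of a constant. These constants and the last term form an inner product in dimension $d+2$. The kernel $s_{oo}$ has rank at most $d$ and is within $\eps$ of a bounded relative kernel, to which Theorem~\ref{thm:main} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:window}]
Regard $f$ as a function on $\Z/2N$, using representatives in $(-N,N]$ and setting $f(N)=0$. A binomial tail probability with success parameter $(1+\cos(\pi t/N))/2$ gives a trigonometric polynomial $\omega\colon\Z/2N\to[0,1]$ of rank $O(\log(2B/\eps))$ with
\[
\omega\ge1-\eps/B\ \text{ on }|t|\le N/2,\qquad\omega\le\eps/B\ \text{ on }|t|\ge3N/4 .
\]

Divide $\Z/2N$ into at most $16$ arcs, each of diameter less than $N/8$. If two arcs are at distance at most $3N/4$, their union lifts to an interval of diameter less than $N$. The corresponding block of $M_f$ is then a submatrix of the given matrix, and we use its rank-$d$ approximation. On every other block we use zero.

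Multiplying the resulting kernel entrywise by $\omega(x-y)$ gives a kernel of rank $O(d\log(2B/\eps))$ that is within $\eps$ of $M_{f\omega}$. Apply Theorem~\ref{thm:main} to $f\omega$, which is within $\eps$ of $f$ on $|t|\le N/2$.
\end{proof}

\end{document}
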